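\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newcommand{\K}{\mathcal{K}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\regret}{\mathfrak{R}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ang}[1]{\langle #1\rangle}
\newcommand{\pa}[1]{\left(#1\right)}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\title{Efficient Local Regret Minimization by Double Counting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the theorem of Hazan, Singh and Zhang that time-smoothed online
gradient descent attains local regret $O(T/w^2)$ in $O(Tw)$ gradient steps.
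Their analysis tracks an objective that changes in every round. We replace
this with a double count, in which each step is paid for by the losses in the
current window. The resulting proof is shorter, and it removes the additive
$w^2$ term from the bound on the number of steps.
\end{abstract}

\section{Introduction}

A learner facing non-convex losses cannot in general compete efficiently with
the best fixed decision. Hazan, Singh and Zhang \cite{HSZ17} proposed that it
should instead stay nearly stationary for the average of the last $w$ losses.
Their main result \cite[Theorem~3.1]{HSZ17} says that warm-started projected
gradient descent does so at the optimal rate, using $O(Tw)$ steps over $T$
rounds. This paper gives a simpler proof of that theorem, for the same
algorithm and under the same assumptions.

The regret bound follows quickly from the stopping rule, and the work lies in
counting steps. The original count uses the window average at the current
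iterate as a potential. It proves a progress lemma for each round, splits each
change of potential into progress and drift, bounds the drift caused by moving
the window, and bounds the final potential.

All of this can be avoided by following \emph{one loss at a time}. Each step
lowers the sum of the losses in the window by a definite amount. Each loss
enters the window once and leaves at most once, and if it takes values in
$[-M,M]$, its net decrease in between is at most $2M$. So there is a total of
$2MT$ to pay for all the steps. This count never compares the objectives of
two different rounds.

Section~\ref{sec:setting} fixes notation and proves the one fact about
projections that we need. Section~\ref{sec:main} proves the theorem, and then
shows by an example that the step count is nearly exact. In
Section~\ref{sec:stoch}, the same count shortens the analysis of the
stochastic algorithm.

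\subsection{Related work}

The closest argument is that of \cite{HSZ17}, to whom the model, the
algorithms and the regret bound are due, along with a matching
$\Omega(T/w^2)$ lower bound. Our proof of the regret bound is theirs in
different notation. The two analytic facts we use, firm nonexpansiveness of
projections and sufficient decrease of a projected gradient step, are
classical, see e.g.\ \cite[Chapters~6 and~10]{Bec17}; both are derived below.
Trading a potential for a charging scheme is a familiar move in amortized
analysis \cite{Tar85}. Our contribution is to charge the steps to individual
losses, which we have not seen done for this algorithm.

Later work has mostly widened the setting. There are versions of the theorem
for composite losses \cite{HMC21}, for vector-valued step sizes with line
search \cite{HJL20}, and for compositions of difference-of-convex functions
with smooth maps \cite{JPX26}. Other papers change the regret measure
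\cite{AZF19,Hal26} or limit the number of oracle calls per round \cite{GZL23}.
We know of no earlier simplification of the step count.

A bound of $O(w^2)$ steps, independent of $T$, is stated in the arXiv version
of \cite[Theorem~3.2]{HMC21} for a method that contains the present one as a
special case. Proposition~\ref{prop:lower} shows that it cannot hold for all
$T$. The offline applications in that paper take $T=2w$, where $w^2$ and $Tw$
have the same order.

\section{Setting}\label{sec:setting}

Let $\K\subseteq\R^n$ be closed and convex, possibly unbounded. We take $\K$
to have nonempty interior; otherwise, work in its affine hull. In each round
$t=1,\dots,T$, the learner picks $x_t\in\K$ and is then given gradient access
to a loss $f_t:\K\to\R$, which may depend on the play so far.

\begin{assumption}\label{ass}
Every $f_t$ is differentiable, and for all $x,y\in\K$,
\[
|f_t(x)|\le M,\qquad |f_t(x)-f_t(y)|\le L\norm{x-y},\qquad
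\norm{\nabla f_t(x)-\nabla f_t(y)}\le\beta\norm{x-y}.
\]
\end{assumption}

In particular, $\norm{\nabla f_t}\le L$ in the interior of $\K$, and hence on
all of $\K$ by continuity.

\subsection{Projected gradients}

\begin{definition}[Projected gradient]
Fix $\eta>0$, and let $\Pi_\K$ be the Euclidean projection onto $\K$. For
$x\in\K$, $a\in\R^n$ and differentiable $f$, put
\[
P_x(a)=\frac{x-\Pi_\K[x-\eta a]}{\eta},\qquad
\nabla_{\K,\eta}f(x)=P_x(\nabla f(x)).
\]
\end{definition}

The substitution $y=x-\eta v$ shows that $P_x(a)$ is the point $v$ nearest to
$a$ in the convex set $(x-\K)/\eta$. This set contains the origin, so
$P_x(0)=0$.

\begin{lemma}\label{lem:firm}
For all $a,b\in\R^n$,
\[
\norm{P_x(a)-P_x(b)}^2\le\ang{a-b,\,P_x(a)-P_x(b)}.
\]
Hence, by Cauchy--Schwarz, $P_x$ is $1$-Lipschitz.
\end{lemma}
\begin{proof}
Let $p=P_x(a)$ and $q=P_x(b)$. Moving from $p$ toward $q$ cannot bring us
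closer to $a$, so $\ang{a-p,\,p-q}\ge0$. Likewise $\ang{q-b,\,p-q}\ge0$. Add
the two inequalities.
\end{proof}

\subsection{Local regret}

Fix an integer $1\le w\le T$, and set $f_s=0$ for $s\le0$. The \emph{window}
of round $t$ and its average loss are
\[
W_t=\{s\ge1:\ t-w<s\le t\},\qquad F_t=\frac1w\sum_{s\in W_t}f_s .
\]
Thus $F_0=0$, and every $\nabla F_t$ is $\beta$-Lipschitz.

\begin{definition}[Local regret \cite{HSZ17}]
The $w$-local regret of the plays $x_1,\dots,x_T$ is
\[
\regret_w(T)=\sum_{t=1}^T\norm{\nabla_{\K,\eta}F_t(x_t)}^2 .
\]
\end{definition}

\section{A short analysis of time-smoothed gradient descent}\label{sec:main}

Algorithm~\ref{alg} is the method of \cite{HSZ17}.\footnote{The range of step
sizes is printed there as $\eta<\beta/2$. The condition used in their proof,
and needed for their step bound to be positive, is $\eta<2/\beta$.} We write
it with a single running point $z$, to make visible that each step starts
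where the previous one ended, even when a new round has begun in between.

\begin{algorithm}[ht]
\caption{Time-smoothed online gradient descent \cite{HSZ17}}\label{alg}
\begin{algorithmic}[1]
\STATE Given: $w\ge1$, $0<\eta<2/\beta$, $\delta>0$, and any $z\in\K$.
\FOR{$t=1,\dots,T$}
\STATE Play $x_t:=z$ and receive $f_t$.
\WHILE{$\norm{\nabla_{\K,\eta}F_t(z)}>\delta/w$}
\STATE Take a step: $z:=z-\eta\nabla_{\K,\eta}F_t(z)$, which equals
$\Pi_\K[z-\eta\nabla F_t(z)]$.
\ENDWHILE
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass}, Algorithm~\ref{alg} terminates, and:
\begin{enumerate}
\item[(i)] Its local regret is bounded by
\[
\regret_w(T)\le(\delta+2L)^2\,\frac{T}{w^2}.
\]
\item[(ii)] The number $\tau$ of steps, over all $T$ rounds, is bounded by
\[
\tau\le\frac{M}{\delta^2\pa{\eta-\frac{\beta\eta^2}{2}}}\cdot 2Tw .
\]
\end{enumerate}
\end{theorem}

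This is \cite[Theorem~3.1]{HSZ17}, with $2Tw$ in place of $2Tw+w^2$.
Termination is proved along with (ii), without using (i).

\begin{proof}[Proof of (i)]
We have $\norm{\nabla_{\K,\eta}F_{t-1}(x_t)}\le\delta/w$, by the stopping rule
if $t>1$ and because $F_0=0$ if $t=1$. Since $P_{x_t}$ is $1$-Lipschitz and
$F_t-F_{t-1}=(f_t-f_{t-w})/w$,
\[
\norm{\nabla_{\K,\eta}F_t(x_t)}
\le\frac\delta w+\frac{\norm{\nabla f_t(x_t)-\nabla f_{t-w}(x_t)}}{w}
\le\frac{\delta+2L}{w}.
\]
Square and sum over $t$.
\end{proof}

\begin{proof}[Proof of (ii)]
Consider a step of round $t$, from $z$ to $z'=z-\eta g$, where
$g=P_z(\nabla F_t(z))$ and $\norm g>\delta/w$. Lemma~\ref{lem:firm} with $b=0$
gives $\ang{\nabla F_t(z),g}\ge\norm g^2$. Since $\nabla F_t$ is
$\beta$-Lipschitz along the segment $[z,z']\subseteq\K$,
\begin{equation}\label{eq:step}
\begin{split}
\sum_{s\in W_t}\bigl(f_s(z)-f_s(z')\bigr)
&=w\int_0^\eta\ang{\nabla F_t(z-ug),\,g}\,du\\
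&\ge w\norm g^2\int_0^\eta(1-\beta u)\,du
\;\ge\;\frac{\delta^2}{w}\pa{\eta-\frac{\beta\eta^2}{2}}.
\end{split}
\end{equation}
Add \eqref{eq:step} over the first $N$ steps of the run, and collect the terms
on the left by $s$. The steps taken while $s$ is in the window are
consecutive, so the terms involving $f_s$, if there are any, telescope to a
difference of two values of $f_s$. That difference is at most $2M$, and there
are at most $T$ losses. Therefore
\[
N\cdot\frac{\delta^2}{w}\pa{\eta-\frac{\beta\eta^2}{2}}\le2MT .
\]
This holds whenever the run has at least $N$ steps, which proves both
termination and (ii).
\end{proof}

With $\eta=1/\beta$ and $\delta=L$, the local regret is at most $9L^2T/w^2$
and the number of steps is at most $4\beta MTw/L^2$.

A single loss may well go up during a step; only its net change enters the
count. It is also easy to see where the $w^2$ term went. Both proofs bound the
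same total, namely the values of the losses on entering the window minus their
values on leaving it or at the end of the run. The drift estimate of
\cite{HSZ17} pairs the entering loss $f_t$ with the departing loss $f_{t-w}$,
so the last window is left over and needs its own estimate. Pairing each loss
with itself leaves nothing over.

\subsection{Why the algorithm needs $Tw$ steps}

The count suggests its own worst case: every loss should fall from about $M$
to about $-M$ during its stay in the window, on a slope just steep enough to
keep the inner loop running.

\begin{proposition}\label{prop:lower}
Let $\K=\R$, $x_1=0$, $0<\eta<2/\beta$ and
$\delta/w<\min\{L,\sqrt{2\beta M}\}$. For every $T\ge w$ there are losses
satisfying Assumption~\ref{ass} on which Algorithm~\ref{alg} has
\[
\tau\ge\frac{(T-w+1)\,w}{\delta^2\eta}\pa{2M-\frac{\delta^2}{\beta w^2}}.
\]
\end{proposition}
\begin{proof}
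Choose $a$ with $\delta/w<a<\min\{L,\sqrt{2\beta M}\}$, and let
$D=(2M-a^2/\beta)/(aw)>0$. For $1\le s\le T$, define $f_s$ by
$f_s(-\infty)=M$ and
\[
f_s'(x)=-\max\bigl\{0,\ a-\beta\operatorname{dist}\bigl(x,[(s-w)D,\,sD]\bigr)\bigr\}.
\]
Then $f_s$ is $a$-Lipschitz, $f_s'$ is $\beta$-Lipschitz, and $f_s$ decreases
by $awD+a^2/\beta=2M$ in total. So Assumption~\ref{ass} holds. Every step
moves to the right, by at most $\eta a$.

For $t\ge w$ we have $F_t'=-a$ throughout $[(t-w)D,\,(t-w+1)D]$, so round $t$
cannot end in this interval. Round $w$ starts at a nonnegative point, and by
induction each round $t\ge w$ ends to the right of $(t-w+1)D$. Hence
\[
\tau\ge\frac{(T-w+1)D}{\eta a}
=\frac{T-w+1}{\eta wa^2}\pa{2M-\frac{a^2}{\beta}}.
\]
As $a\downarrow\delta/w$, the right side tends to the claimed bound. Since
$\tau$ is an integer, that bound holds for all $a$ close enough to $\delta/w$.
\end{proof}

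As $w$ and $T/w$ grow, the ratio of this lower bound to the upper bound of
Theorem~\ref{thm:main}(ii) tends to $1-\beta\eta/2$. Since $\eta$ may be
arbitrarily small, the $2$ in $2Tw$ cannot be replaced by a smaller absolute
constant. This is a statement about Algorithm~\ref{alg}, and not a lower bound
for all algorithms.

\section{Implications for stochastic gradients}\label{sec:stoch}

Collecting terms by loss did not depend on how the points were chosen. For any
$x_1,\dots,x_{T+1}\in\K$,
\begin{equation}\label{eq:count}
\sum_{t=1}^T\bigl(F_t(x_t)-F_t(x_{t+1})\bigr)
=\frac1w\sum_{s=1}^T\bigl(f_s(x_s)-f_s(x_{\min\{s+w,\,T+1\}})\bigr)
\le\frac{2MT}{w}.
\end{equation}
This yields the regret bound of \cite[Theorem~4.4]{HSZ17}, with $4\beta M$ in
place of $8\beta M$.

\begin{theorem}
Let $\K=\R^n$, and suppose Assumption~\ref{ass} holds. Let
$x_{t+1}=x_t-g_t/\beta$, where $g_t=\frac1w\sum_{s\in W_t}g_{t,s}$. Suppose
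that, given the history up to and including $x_t$ and $f_t$, the vectors
$g_{t,s}$ are independent, with means $\nabla f_s(x_t)$ and mean squared
errors at most $\sigma^2$. Then
\[
\E[\regret_w(T)]\le(4\beta M+\sigma^2)\,\frac Tw .
\]
\end{theorem}
\begin{proof}
The error $e_t=g_t-\nabla F_t(x_t)$ has $\E\norm{e_t}^2\le\sigma^2/w$.
Integrating along the step as in \eqref{eq:step},
\[
F_t(x_t)-F_t(x_{t+1})
\ge\frac{\ang{\nabla F_t(x_t),g_t}}{\beta}-\frac{\norm{g_t}^2}{2\beta}
=\frac{\norm{\nabla F_t(x_t)}^2-\norm{e_t}^2}{2\beta}.
\]
Summing and using \eqref{eq:count} gives
$\regret_w(T)\le4\beta MT/w+\sum_t\norm{e_t}^2$. Now take expectations.
\end{proof}

\section{Concluding remarks}

We have derived the guarantee for time-smoothed online gradient descent from
one inequality for projections, one integral, and one exchange of summation.
The exchange uses only that each loss has bounded range and is in the window
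for a consecutive stretch of steps. In particular, in
Theorem~\ref{thm:main}(ii) the quantity $2MT$ can be replaced by
$\sum_{s=1}^T(\sup_\K f_s-\inf_\K f_s)$ with no change to the proof.

\end{document}
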